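# THE COMPLEXITY OF SEQUENCING MANY JOBS BY SUCCESSIVE APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A set of jobs is to be run on one facility with several states, under state-dependent processing costs and sequence-dependent changeover costs. Buzacott and Dutta proposed to re-optimize $p$ consecutive jobs at a time until no such step helps. We ask how hard it is to find, by any algorithm, a schedule at which their method halts.

For every fixed $p\ge2$ this task is PLS-complete. It remains so if the number of states available to each job is bounded by a constant, or alternatively if the changeover costs form a symmetric metric. For large fixed $p$, four states per job suffice. With one state per job and symmetric costs, the case $p=2$ is solved in polynomial time by matching. Yet in that same setting, for large fixed $p$, finding a halting schedule no costlier than a given one is PLS-complete, and the method can need exponentially many iterations.

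## INTRODUCTION

Buzacott and Dutta [3] considered a machine on which each job can be done in a choice of settings, or states. The problem is now usually called the traveling purchaser problem. Their exact dynamic program handles only a few jobs, so for larger problems they applied it to a window of $p$ consecutive jobs and moved the window along the schedule. In their trials this method of successive approximations stopped after a few iterations.

The method asks very little of its final schedule, and one might expect such a schedule to be easy to construct directly. The cost couples only neighboring jobs, and a step moves no job more than $p-1$ places. Indeed, for $p=1$ one shortest path computation suffices.

We show that for $p=2$ the task is already as hard as any polynomial local search problem. The proof has two parts. First, the requirement that each job appear exactly once is used to carry information between distant parts of the schedule. Second, a sorting device removes all the meaningless schedules at which a short window would otherwise be trapped.

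## CHARACTERISTICS OF THE PROBLEM

We use the model of [3], with the following conventions.

1. There are $N$ jobs and a given starting state $\sigma_0$. Each job has a nonempty set of feasible states, with a processing cost for each.
2. Changing from state $\sigma$ to state $\tau$ costs $h(\sigma,\tau)$. All costs are finite nonnegative integers written in binary.
3. A *schedule* is an order of the jobs together with a feasible state for each. Its cost is the sum of its $N$ processing costs and its $N$ changeover costs.
4. A *$p$-move* rearranges at most $p$ consecutive jobs and chooses their states anew. A schedule is *$p$-stable* if no $p$-move lowers its cost.
5. A *step* of the method optimizes one window of $p$ jobs, leaving it unchanged unless the cost can be lowered. An *iteration* applies a step to each window in turn. The method halts after an iteration without improvement, that is, exactly at the $p$-stable schedules.

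The class PLS [9] consists of the local search problems in which an initial solution, the cost of a solution, and a better neighbor (if one exists) are computable in polynomial time. A reduction maps instances to instances and local optima back to local optima, in polynomial time. A polynomial algorithm for one PLS-complete problem would give one for all of PLS. For fixed $p$, finding a $p$-stable schedule is in PLS.

Put $p_0=10^5$. No attempt has been made to reduce the constants.

**THEOREM 1:** For fixed $p$, finding a $p$-stable schedule is PLS-complete in each of the following cases, even if $h$ satisfies the triangle inequality:

(a) $p\ge2$ and each job has at most 3200 feasible states;

(b) $p\ge p_0$ and each job has at most four feasible states;

(c) $p\ge2$ and $h$ is symmetric, with no bound on the number of states per job.

When each job has one feasible state, a schedule is a traveling salesman path from a fixed origin.

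**THEOREM 2:** If $h$ is symmetric and each job has one feasible state, then a 2-stable schedule can be found in polynomial time, and there are at least $\lfloor N/2\rfloor!$ of them.

**THEOREM 3:** Fix $p\ge p_0$. Let $h$ be symmetric and satisfy the triangle inequality, and let each job have one feasible state.

(a) Finding a $p$-stable schedule that costs no more than a given schedule is PLS-complete.

(b) For infinitely many instances there is a starting schedule from which every sequence of improving $p$-moves to a $p$-stable schedule has exponential length. The method then needs exponentially many iterations.

Here "exponential" means at least $2^{s^\epsilon}$, where $s$ is the input size and $\epsilon>0$ is a constant.

## SEARCH FOR STABLE SCHEDULES

Window re-optimization has been studied as a practical tool for the traveling salesman problem [16] and for its generalized version [11]. Balzereit et al. [2] showed that one window step for scheduling with setups is fixed-parameter tractable. These works do not settle the complexity of reaching a stable schedule.

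The closest hardness results concern $k$-opt. Krentel [13] proved it PLS-complete for large $k$. Heimann, Hoang and Hougardy obtained this for $k\ge17$ [7], and showed that even 2-opt can require exponentially many moves under every pivot rule [8]. A $k$-opt move may exchange edges anywhere in the tour. A window move changes only edges that lie side by side, so stability is a much weaker requirement and those results do not carry over. We know of no earlier PLS-completeness result for window moves.

We reduce from local Max-Cut. For a graph with positive integer edge weights $w_e$ and an assignment $x$ of bits to its vertices, let $F(x)$ be the weight of the edges whose ends have equal bits. Flipping a bit *pays* if it lowers $F$. Two published results are used.

- Finding an $x$ at which no flip pays is PLS-complete on graphs of maximum degree five [6].
- Infinitely many graphs of maximum degree four have an assignment from which every sequence of paying flips to such an $x$ has exponential length [15]; see also [14].

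Several general ideas are borrowed. A moving marker that leaves a locally checkable trail appears in [1], and recovery from arbitrary configurations by local rules goes back to [4]. The three-city device of Lemma 6 is familiar from Hamiltonian circuit reductions [12], and the doubling of cities in the proof of Theorem 3 is from [10].

## A SEQUENCING MODEL OF THE CUT PROBLEM

We first build a *restricted instance*. In such an instance each state other than $\sigma_0$ is feasible for exactly one job, processing costs are zero, and some changeovers are forbidden. A schedule is *admissible* if it uses no forbidden changeover. Stability then refers to moves between admissible schedules.

Take a graph of maximum degree five without isolated vertices. For a vertex $v$ with neighbors $u_1,\dots,u_d$, the *context* of $v$ is the word $x_{u_1}\cdots x_{u_d}x_v$. Whether flipping $v$ pays depends only on this word, so we may say that a word pays for $v$. The empty word is written $\varepsilon$.

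**1. Slots.** Slots $1,\dots,n$ are laid out as follows. First, each edge $uv$ receives a *meter* of two consecutive slots, owned by $u$ and by $v$. Then each vertex $v$ receives a *site* of $d+1$ consecutive slots, owned in order by $u_1,\dots,u_d,v$. The last slot of the site is the *home* of $v$, and it is followed by an unowned *post*. Thus slot $n$ is a post. Vertex $v$ owns its home $q_0$ and $k=2d$ other slots $q_1,\dots,q_k$.

**2. Jobs.** Each post has its own job, which only that slot accepts and which shows the bit 0. Vertex $v$ has $k+1$ jobs $t_0,\dots,t_k$, called its *tokens*. Slot $q_l$ accepts $t_l$, and then shows 0, or $t_{l-1}$, and then shows 1. Subscripts are taken modulo $k+1$. There are $n$ jobs in all.

**3. Labels.** There are three kinds of label:

- the *null* label $\emptyset$;
- *scan* labels $\alpha$, which are binary words of length at most five;
- *wire* labels $(r,m,s)$, with a binary word $r$ of length two to six, a counter $0\le m\le|r|$, and a side $s\in\{L,R\}$.

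Write $\lambda\preceq\mu$ if $\lambda=\mu$ or $\mu=\emptyset$. Also write $(r,m,L)\preceq(r,m,R)$, and write $\alpha\preceq(r,m,s)$ if $m=0$ or $\alpha=r_1\cdots r_m$. This relation is transitive.

**4. Tiles.** A *tile* is a state that places a job in a slot accepting it, and has a left and a right label. Let $b$ be the bit shown. The following tiles exist.

- *Null tiles:* $\emptyset\to\emptyset$, in any slot.
- *Scan tiles:* $\varepsilon\to\varepsilon$ in a meter or post; $\alpha\to\alpha b$ with $|\alpha|=l-1$ in the $l$th slot of a site, $l\le d$; and $\alpha\to\varepsilon$ with $|\alpha|=d$ in the home of $v$, provided $\alpha b$ does not pay for $v$.
- *Passive wire tiles:* $(r,m,s)\to(r,m,s)$ with $m\in\{0,|r|\}$, in any slot.
- *Active wire tiles:* $(r,l-1,s)\to(r,l,s)$ with $|r|=d+1$ in the $l$th slot of a site, provided $b=r_l$ or $l=d+1$.

In addition, the job of a post has *double* wire tiles. These cover both the post and the home before it, show 0, and have labels $(r,d,s)\to(r,d+1,s)$ with $|r|=d+1$.

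The starting state counts as a tile ending at slot 0 with right label $\varepsilon$.

**5. Carriers.** A token of $v$ also has *carrier* states $(r,m,\pi,\beta)$, which cover no slot. Here $r$ pays for $v$, $0\le m\le|r|$, and $\pi,\beta$ are bits. The labels are $(r,m,L)\to(r,m,R)$.

**6. Permitted changeovers.** A changeover from $\sigma$ to $\tau$ requires that the right label of $\sigma$ be $\preceq$ the left label of $\tau$. The further requirements are these.

- A tile following a tile that ends at slot $g$ must begin at slot $g+1$.
- A carrier following a tile that ends at slot $g$ must have $\pi\equiv g\pmod2$.
- A tile following a carrier must show $\beta$ and begin at a slot $i$ with $i-1\equiv\pi\pmod2$.

**7. Economic function.** Put $T=100n$. A changeover into a scan, null or wire tile is charged 0, 1 or 2 respectively; these are the *tile charges*. A changeover out of the first slot of the meter of $e$ is charged a further $Tw_e$ if the bit shown there equals the bit shown next. For a carrier, the bit shown next is taken to be $\beta$.

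Now consider a carrier $t_l$ of $v$ with word $r$. Its *destination* $q$ and its number $a$ of remaining deliveries are

$$(q,a)=(q_{l+1},\,k+1-l)\ \text{ if } r_{d+1}=0,\qquad (q,a)=(q_l,\,l+1)\ \text{ if } r_{d+1}=1.$$

Give the neighbors of $v$ the bits $r_1,\dots,r_d$, and consider the weight of those meters at $v$ that show equal bits. Let $\Delta$ be this weight when all slots of $v$ show $r_{d+1}$, minus this weight when $q_1,\dots,q_l$ show 1 and $q_{l+1},\dots,q_k$ show 0. A changeover into the carrier from a tile ending at slot $g$ is charged a further

$$T\Delta+\kappa,\qquad\text{where }\ \kappa=3\,(an+|g-q|)-50n .$$

Since $1\le a\le11$ and $|g-q|\le n-1$, we have $-50n<\kappa<-14n$. Adding one constant to all changeovers makes them nonnegative. We omit this constant below.

There are 124 words $r$. A job therefore has at most $1+32+496+128=657$ single tiles in each slot that accepts it. A token has at most $2\cdot657+64\cdot7\cdot4=3106$ states, and a post job has fewer. Any assignment $x$ gives an admissible schedule consisting of null tiles.

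**Example 1:** A vertex with $k=2$ changes from 0 to 1 through these stages.

| $q_0$ | $q_1$ | $q_2$ | Carrier |
|---|---|---|---|
| $t_0$ | $t_1$ | $t_2$ | none |
| vacant | $t_1$ | $t_2$ | $t_0$ |
| vacant | $t_0$ | $t_2$ | $t_1$ |
| vacant | $t_0$ | $t_1$ | $t_2$ |
| $t_2$ | $t_0$ | $t_1$ | none |

The vacant home is covered by a double tile. The wire joins it to the carrier, so that the carrier's word is checked against the site.

## OPERATING THE MODEL WITH A WINDOW OF TWO JOBS

**LEMMA 1:** In an admissible schedule the tiles cover the slots $1,\dots,n$ once each, in order. Either there is no carrier and no double tile, or there is exactly one of each. The slots of any vertex whose home is not under a double tile show a common bit.

If the double tile covers the home of $v$, let $m_i$ be the number of slots of the site of $v$ among $1,\dots,i$. Then:

(i) the carrier is a token $t_l$ of $v$, the slots $q_1,\dots,q_l$ show 1, and $q_{l+1},\dots,q_k$ show 0;

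(ii) all wire labels have the same word $r$, and the first $d$ slots of the site show $r_1,\dots,r_d$;

(iii) a wire label lying just after slot $i$ has counter $m_i$, and a scan label lying there is $\preceq(r,m_i,L)$.

**PROOF:** Along the schedule the labels are first scan, then wire, then null, and any of these stretches may be short or absent. Along the wire the word is constant, the counter never falls, and the side never returns from $R$ to $L$. So there is at most one carrier. There is also at most one double tile, since such a tile raises the counter to $|r|$.

If there is no carrier, $n$ tiles cover consecutive slots starting at 1, so none is double. If there is a carrier, the $n-1$ tiles cover $n-1$ or $n$ slots, counted with multiplicity. Those before the carrier cover $1,\dots,g$. The job of the last post covers slot $n$. If that job precedes the carrier, then $g=n$ and the claim follows. Otherwise the tiles after the carrier cover $i,\dots,n$ for some $i$, and counting gives $i\in\{g+1,g+2\}$. The bit $\pi$ excludes $g+2$. So all $n$ slots are covered once, and one tile is double.

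The acceptance relation between the slots and tokens of a vertex is an even cycle. It has two perfect matchings, one showing only zeros and one showing only ones. Every vertex other than $v$ uses all its tokens, so the carrier belongs to $v$. Deleting $q_0$ and $t_l$ from the cycle leaves a unique perfect matching, the one described in (i).

To the right of the double tile all counters equal $|r|=d+1$. To its left, we go backward through the site, starting with the counter $d$. The carrier does not alter the counter and may be ignored. Suppose the wire has counter $l$ just after the $l$th slot, where $1\le l\le d$.

- If that slot holds a wire tile, the tile is active. It shows $r_l$ and has left counter $l-1$.
- If it holds a scan tile, its right label is $r_1\cdots r_l$. All earlier tiles are then scan tiles, and their labels in this site spell out the bits shown.

Any wire label before the site has counter 0, and every scan label is $\preceq(r,0,L)$. This proves (ii) and (iii). ∎

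For an admissible schedule $W$, let $x(W)$ give each vertex the common bit of its slots. If a token of $v$ is the carrier, we say that $v$ is *carried* and give it the bit $r_{d+1}$. By (ii), $r$ is then the context of $v$, so flipping $v$ pays. By (i) and the choice of $\Delta$,

$$\operatorname{cost}(W)=T\,F(x(W))+(\text{tile charges})+\kappa, \tag{1}$$

where $\kappa$ is omitted if there is no carrier. In particular,

$$-50n<\operatorname{cost}(W)-T\,F(x(W))\le2n. \tag{2}$$

**LEMMA 2:** If $W$ is admissible and 2-stable, no flip pays at $x(W)$.

**PROOF:** Suppose first that $W$ has a carrier $t_l$ of $v$, lying just after slot $g$. Let $Y$ be the tile next to it on the side of its destination $q$, and let $Y$ cover slots $i+1,\dots,j$. We rewrite the window consisting of $Y$ and the carrier.

Call a wire tile *standard* if it has the word $r$ and the counters $m_\bullet$ of Lemma 1. By (ii), every present tile can be made standard, with either side. Outside the site of $v$, any accepted job has standard tiles. By (iii), the label preceding the window is $\preceq(r,m_i,L)$, and the label following it, if any, is $(r,m_j,R)$ or null. Hence we may refill the window with standard tiles and a carrier, using side $L$ before the carrier and $R$ after it. The carrier's $m,\pi,\beta$ are chosen to fit. There are three cases.

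1. *$Y$ does not cover $q$.* Interchange $Y$ and the carrier. Then $|g-q|$ falls.
2. *$Y$ covers $q\ne q_0$.* Put $t_l$ into $q$, and make the displaced token the carrier with the same word $r$. That token is $t_{l+1}$ if $r_{d+1}=0$ and $t_{l-1}$ otherwise. So $a$ falls by one, while $|g-q|$ rises by at most $n-1$.
3. *$Y$ is the double tile and $q=q_0$.* Put $t_l$ into the home and the post job into its post, as standard tiles of side $L$. No carrier remains, and all slots of $v$ now show $1-r_{d+1}$.

In cases 1 and 2, $x(W)$ is unchanged, $\kappa$ falls by at least 3, and the tile charges rise by at most 2. In case 3, $F$ falls by at least 1, so by (2) the cost falls by more than $T-52n>0$. Thus a stable $W$ has no carrier.

If $W$ has a wire tile, making the last one null saves 1. So $W$ consists of scan tiles followed by null tiles.

Suppose it has a null tile. Making the first one a scan tile saves 1. This is possible unless the slot is the home of a vertex $v$ whose context $r$ pays. In that case, interchange the token at home with the post job. Make the post job a double tile with word $r$ and side $L$, and make the token a carrier with word $r$ and counter $d+1$. The result is admissible. The assignment $x(W)$ and the tile charges are unchanged, and $\kappa<0$, so the cost falls by (1).

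Hence all tiles of $W$ are scan tiles. Their labels spell out the context of each vertex, and the tile at its home exists only if that context does not pay. ∎

**LEMMA 3:** If a 2-move takes an admissible $W$ to a cheaper admissible $W'$, then $x(W')$ equals $x(W)$ or arises from it by one paying flip.

**PROOF:** At most two jobs change state. A vertex carried in neither schedule keeps its bit, since otherwise all its tokens, at least three, would change slots. Different vertices cannot be carried in $W$ and $W'$, since two tokens and two post jobs would then change state. So at most one bit changes.

If that vertex is carried in $W$, the flip pays. If it is carried only in $W'$, then $F(x(W'))\ge F(x(W))+1$. By (2), $W'$ would then cost more than $W$. ∎

## LIMITATIONS

Lemma 2 gives a reduction only for restricted instances. Assigning a large cost to the forbidden changeovers is not enough, because a schedule containing many of them may well be stable. The model also uses asymmetric costs and thousands of states per job. We now deal with these three points.

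## EXTENSIONS

In every instance built below, no state is feasible for two jobs. Each schedule therefore makes exactly $N$ changeovers between distinct states. Adding the largest changeover cost to every $h(\sigma,\tau)$ with $\sigma\ne\tau$, and putting $h(\sigma,\sigma)=0$, enforces the triangle inequality. It affects neither symmetry nor stability, and we do not repeat this standard step. Changeovers that no schedule can use are given cost zero.

### Removing the Forbidden Changeovers

**LEMMA 4:** Given a restricted instance and one admissible schedule, we can construct in polynomial time an instance with no forbidden changeovers and three more states per job. For every $p\ge2$, each of its $p$-stable schedules is an admissible $p$-stable schedule of the given instance.

**PROOF:** Number the jobs so that the given schedule is $1,\dots,N$, in states $\beta_1,\dots,\beta_N$. Put $\beta_0=P_0=\sigma_0$.

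Give job $j$ a state $P_j$. The only permitted changeover into $P_j$ is from $P_{j-1}$, at cost $h(\beta_{j-1},\beta_j)+1$. Changeovers from $P_j$ to the original states are permitted and priced as those from $\beta_j$. In an admissible schedule these states form an initial segment $P_1,\dots,P_i$. If $i\ge1$, replacing $P_i$ by $\beta_i$ saves 1.

Call all the states defined so far *old*, and let $C$ bound their permitted changeover costs. Give job $j$ two *new* states, $S_j$ and $G_j$. Put

$$u_y=(N+1)^{N+1-y},\qquad E=2Nu_1+1,\qquad D=(N+1)E.$$

The changeovers between new states are priced as follows. None exceeds $D$.

| | $x<y$ | $x>y$ |
|---|---|---|
| $h(S_x,S_y)$ | $0$ | $D$ |
| $h(S_x,G_y)$ | $N-x$ | $xu_y$ |
| $h(G_x,G_y)$ | $0$ | $Nu_y$ |
| $h(G_x,S_y)$ | $(N+1-y)E$ | $(N+1-y)E$ |

Next put

$$\Lambda=D+1,\qquad \Phi_i=(N-i)(C+\Lambda+1),\qquad \Omega=\Phi_0+D.$$

Processing costs $\Lambda$ in an old state and 0 in a new one. A formerly forbidden changeover costs $3\Omega$. A changeover between an old and a new state, in either direction, costs $\Omega$, with one exception. If $\tau$ is a new state of a job $y>i\ge0$, then

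$$h(P_i,\tau)=\Phi_i+h(S_i,\tau),$$

where the table is read with $x=0$ when $i=0$. Thus every changeover involving a new state costs at most $\Omega$.

Consider a 2-stable schedule. In each of the following steps we exclude a pattern by exhibiting an improving move.

1. *No formerly forbidden changeover occurs.* Putting its second job in state $G$ would remove $3\Omega$ and add at most $2\Omega$.

2. *No new state is followed by an old one.* Putting the second job in state $G$ would remove at least $\Omega+\Lambda$ and add at most $D+\Omega$.

So the old states form a prefix. Suppose that some new state occurs.

3. *The last old state is some $P_i$, with $i\ge0$.* Otherwise, putting its job in state $G$ would remove at least $\Omega+\Lambda$ and add at most $\Omega+D$. By step 1 the prefix is $P_1,\dots,P_i$. The remaining jobs are $i+1,\dots,N$. For moves among their new states, $P_i$ acts as $S_i$, apart from the constant $\Phi_i$.

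4. *No $S_x$ is followed by $S_y$ with $x>y$.* Replacing $S_y$ by $G_y$ would remove $D$ and add at most $Nu_1+NE<D$.

5. *No $G_x$ is followed by $S_y$.* Replacing $S_y$ by $G_y$ removes at least $(N+1-y)E$. If the next state is $S_z$, then $z>y$ by step 4, and at most $Nu_1+(N-y)E$ is added. Otherwise at most $2Nu_1<E$ is added.

6. *No state $G$ occurs.* Let $G_y$ be the first. It is preceded by $S_b$ or $P_b$, and is followed by some $G_z$ or by nothing.

   If $b<y$, replace $G_y$ by $S_y$. This removes the charge $N-b>0$. The next changeover, if any, rises by $N-y<N-b$ when $z>y$, and does not rise when $z<y$.

   If $b>y$, then $b>i$, so job $b$ is in state $S_b$. It is preceded by $S_a$ or $P_a$ with $a<b$. Replace $S_b,G_y$ by $G_y,G_b$. The charge $bu_y$ is replaced by $h(S_a,G_y)\le(b-1)u_y$, and $h(G_y,G_b)=0$. The changeover into $G_z$ rises only if $y<z<b$, and then by $Nu_z<u_y$. So the cost falls.

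The new states are therefore $S_{i+1},\dots,S_N$, in this order. But replacing $S_{i+1}$ by $P_{i+1}$ removes $\Phi_i$ and adds at most $C+\Lambda+\Phi_{i+1}<\Phi_i$. This is a contradiction.

Hence all states are old and all changeovers are permitted. No $P_j$ with $j\ge1$ occurs, as shown at the outset. The cost of such a schedule is its original cost plus $N\Lambda$, so $p$-stability passes to the given instance. ∎

Lemmas 2 and 4 prove Theorem 1(a).

**Example 2:** The new states alone, with starting state $S_0$, form an asymmetric instance with two states per job. By steps 4 to 6 its only 2-stable schedule is $S_1,\dots,S_N$. This may be compared with the count in Theorem 2.

### Symmetric Changeover Costs

**LEMMA 5:** For each fixed $p$, finding a $p$-stable schedule reduces to the same problem with symmetric $h$.

**PROOF:** Let $H$ be the largest changeover cost, and put $A=2H+1$ and $J=NA+2H+1$. Replace each state $\sigma$ of a job by copies $(\sigma,\ell)$ of *rank* $\ell=1,\dots,N$, with additional processing cost $(N-\ell)A$. The starting state has rank 0. For $\ell\le\ell'$, the cost between $(\sigma,\ell)$ and $(\tau,\ell')$, in either direction, is

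- $0$ if $\ell'=\ell$;
- $h(\sigma,\tau)$ if $\ell'=\ell+1$;
- $(N+1-\ell)J$ if $\ell'\ge\ell+2$. We call this a *jump*.

Suppose a schedule has a jump between ranks $\ell$ and $\ell'\ge\ell+2$. Lower $\ell'$ to $\ell+1$. This removes $(N+1-\ell)J$, and adds at most $H$ on that changeover and $NA$ in processing. The job's other changeover, if any, does not rise when the other neighbor has rank at most $\ell$. Otherwise it ends at a cost of at most $(N-\ell)J$. So the total cost falls.

A stable schedule thus has no jump. Let $\ell_i$ be the rank in position $i$, so that $\ell_i\le i$. If $\ell_i\le\ell_{i-1}$ for some $i$, take the largest such $i$ and raise $\ell_i$ by one. No jump is created, $A$ is saved, and at most $2H$ is added.

Hence $\ell_i=i$ for all $i$. Such schedules have their original costs plus a constant, and every original $p$-move is available among them. ∎

Lemma 5 and Theorem 1(a) prove Theorem 1(c).

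### Fewer States and Longer Windows

We call a job with a single state a *city*. By duplicating states, we may assume that every job of our restricted instance has exactly $K$ states, for any chosen $K\ge3106$. Lemmas 2 and 3 are unaffected.

**LEMMA 6:** A restricted instance with $K$ states per job can be replaced by a restricted instance of cities with the same admissible schedules and costs. Each job becomes a block of $Q=7K+1$ consecutive cities, and one final city is appended. Either end city of a block determines its job and state.

**PROOF:** For each job take cities $z_0,\dots,z_K$. For each of its states $\sigma=1,\dots,K$ take two triples, $(a_\sigma^1,a_\sigma^2,a_\sigma^3)$ and $(b_\sigma^1,b_\sigma^2,b_\sigma^3)$. Permit, at zero cost, travel in both directions between consecutive cities of a triple, and also

$$a_\sigma^3\to z_0,\quad z_{\sigma-1}\to z_\sigma,\quad z_{\sigma-1}\to a_\sigma^3,\quad a_\sigma^1\to b_\sigma^3,\quad b_\sigma^1\to z_\sigma,\quad z_K\to b_\sigma^1 .$$

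A permitted changeover $\sigma\to\tau$ between different jobs becomes $b_\sigma^3\to a_\tau^1$, at the same cost. Changeovers from $\sigma_0$ lead to $a_\tau^1$ in the same way. Every $b_\sigma^3$ leads at zero cost to the final city, from which nothing is permitted.

An admissible path ends at the final city, so it crosses each triple in one piece, forward or backward. It can enter a block only at some $a_\sigma^1$, and must then continue to $z_0$. So it enters each block exactly once.

From $z_{\rho-1}$ the path reaches $z_\rho$ either directly or by crossing both triples of $\rho$ backward. From $z_K$ it crosses one $b$-triple forward and leaves the block. To visit every city it must take the backward detour for each $\rho\ne\sigma$, and it cannot do so for $\sigma$. It therefore leaves from $b_\sigma^3$. Thus there is exactly one route through the block for each state. ∎

A 2-move of the jobs is a $2Q$-move of the cities. For $K=3106$ we have $2Q\le p_0$. Applying Lemma 6 and then Lemma 4 proves Theorem 1(b).

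**PROOF OF THEOREM 3:** Choose the largest $K$ with $4(7K+1)\le p$. Then $K\ge3106$ and $4Q\le p<6Q$. Apply Lemma 6, obtaining $N'$ cities with permitted costs at most $C$, and put $U=N'C+1$.

Split each city $y$ into an entry $y^-$ and an exit $y^+$, joined by an edge of cost zero. The starting state counts as an exit. A permitted changeover $y\to y'$ of cost $c$ becomes an undirected edge between $y^+$ and $y'^-$ of cost $U+c$. All other edges cost $(N'+1)U$.

Consider a schedule of cost less than $(N'+1)U$. It uses none of the last edges, and at most $N'$ of its $2N'$ edges are nonzero. So it uses all $N'$ zero edges, and visits each entry immediately before its exit. It follows that the schedules of cost less than $(N'+1)U$ are exactly the images of the admissible schedules, with $N'U$ added to their costs. Take as the given schedule the image of one consisting of null tiles. Every schedule costing no more is then such an image.

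Blocks now have $2Q$ cities. Since $p\ge4Q$, every 2-move of the jobs is available as a $p$-move. Part (a) follows from Lemma 2 and [6]. Membership in PLS is clear, since improving moves respect the cost bound.

Conversely, a window of $p<6Q$ positions contains at most two whole blocks, and they are adjacent. Every other block keeps one of its end cities, and hence its job and state. So an improving $p$-move induces an improving 2-move of the jobs.

Start from the null-tile schedule of an assignment supplied by [15]. By Lemmas 2 and 3, any sequence of improving moves to a stable schedule yields a sequence of paying flips to a local optimum, with at most one flip per move. It is therefore exponentially long. Our instance has size polynomial in that of the graph, and an iteration makes at most one move per window. This proves (b). ∎

### A Note on the Interchange of Two Jobs

**PROOF OF THEOREM 2:** Processing costs are constant. Let $w(i,j)$ be the changeover cost between the states of jobs $i$ and $j$. If $N$ is odd, add a dummy job with zero cost to and from everything.

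Compute a minimum-weight perfect matching of the jobs [5]. Arrange its pairs in any order, except that the dummy, if present, must come last. Keeping this order of the pairs, choose the order within each pair of real jobs so as to minimize the total cost. This is a shortest path problem with two alternatives per stage.

By that choice, an interchange within a pair cannot help. An interchange across two pairs replaces $a,b,c,d$ by $a,c,b,d$. Since $w(b,c)=w(c,b)$, it changes the cost by

$$w(a,c)+w(b,d)-w(a,b)-w(c,d).$$

This is nonnegative because the matching has minimum weight. So the schedule is 2-stable. The $\lfloor N/2\rfloor!$ orders of the pairs of real jobs give different schedules. ∎

## CONCLUDING COMMENTS

Unless every problem in PLS is solvable in polynomial time, no polynomial algorithm finds a schedule at which the method of successive approximations halts, even when the window holds only two jobs. For symmetric costs and $p=2$, the choice of states is what makes the difference, as Theorems 1(c) and 2 show.

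These are worst-case results that use exponentially large costs. With polynomially bounded integer costs the method halts in polynomial time, so there is no conflict with the favorable experience reported in [3].

Some cases are not settled here. With one state per job and no cost bound, we do not know the complexity for $p\ge3$, or for $p=2$ with asymmetric costs. Nor do we know whether two states per job suffice for hardness, or whether symmetry and a bounded number of states can be imposed together in Theorem 1.
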